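# Ranking Observations with Multi-Level Reliability Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors and feedback links are often selected before it is known which decisions they will serve. This paper asks what follows when one observation is at least as good as another in every risk-averse decision problem with $K$ reliability levels. We show that the first observation can match any $K$ points on the tail of any utility distribution attained by the second, and that in the worst case it can do no more than time-share such solutions. Consequently, it retains a fraction $K/m$ of the optimal value in problems with $m>K$ levels, and this fraction cannot be improved. The resulting orders form a strict hierarchy whose limit is the Blackwell order, and we determine the largest Le Cam deficiency at every $K$. A one-bit feedback example shows a second level reversing a ranking on which all single-level problems agree.

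## 1. Introduction

The guarantees that an agent can offer depend on what it observes. A transmitter may adapt to one of several channel quality reports, and a controller may be fitted with one of several sensors. For a risk-averse agent, the worth of an observation $X$ is measured by the utility certificates that it supports. Kiyani et al. [1] optimize one certificate at one outage level. Farzaneh and Simeone [2] let a single policy carry $K$ ordered certificates, and characterize the optimum through nested prediction sets. These works, like the extensions [3, 4], treat the observation as given.

We study the choice between two observations. Suppose that $X$ is at least as good as $X'$ for every utility function, every choice of $K$ outage levels, and every weighting of the levels. Is it then safe to discard $X'$? How much can be lost by an agent that needs one more level, or by one that maximizes expected utility?

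For unrestricted expected utility, the comparison is classical. Dominance in all problems means that $X'$ can be simulated from $X$ [5], and the largest loss equals the simulation error, or deficiency [6, 7]. Weaker orders have been obtained by limiting the number of actions [5, 7, 8] or by imposing monotonicity [9]. Here the number of actions is unlimited and the utility has no structure. The closest result known to us is that of Buscemi [10], who shows that dominance in guessing every randomized function of the state implies simulability. A single outage constraint resembles such a success-or-failure criterion, but the problems in [1, 2] provide no randomization hidden from the agent. We show that, without it, no finite number of levels suffices. To our knowledge, the orders induced by these problems have not been studied.

Section 2 defines the orders, and Section 3 characterizes the utility distributions that they transfer from one observation to the other. Section 4 derives the exact worst-case losses and identifies two cases in which one level is enough. Section 5 presents an example. Proofs are in the appendices.

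## 2. Problem Formulation

Let $Y$ be a state with a fixed prior, and let $X$ and $X'$ be two observations of it, all taking values in standard Borel spaces. Each observation comes with an independent uniform seed, which permits time sharing and makes its law non-atomic, as assumed in [2]. The seed is omitted from the notation. An instance is *finite* if $Y$, $X$, and $X'$ take finitely many values apart from the seeds.

Action sets are finite, and utilities $u(a,y)\in[0,1]$ are scaled so that $u_{\max}=1$. Fix outage levels $1>\alpha_1\ge\cdots\ge\alpha_K>0$ and weights $w_k\ge0$ summing to one. The risk-averse decision policy optimization (RA-DPO) problem of [2] has value

$$
\begin{aligned}
\mathrm{OPT}_X(\boldsymbol\alpha)=\sup_{a(\cdot),\,\nu_1(\cdot),\ldots,\nu_K(\cdot)}\ &\sum_{k=1}^K w_k\,\mathbb E[\nu_k(X)]\\
\text{s.t. }\ &\Pr[u(a(X),Y)<\nu_k(X)]\le\alpha_k,\quad k=1,\ldots,K,\\
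&1\ge\nu_1(x)\ge\cdots\ge\nu_K(x)\ge0 .
\end{aligned}\tag{1}
$$

**Definition 1 ($K$-level dominance).** We write $X\succeq_K X'$ if $\mathrm{OPT}_X(\boldsymbol\alpha)\ge\mathrm{OPT}_{X'}(\boldsymbol\alpha)$ for all action sets, utilities, weights, and vectors $\boldsymbol\alpha$ of $K$ outage levels.

Since a level can be repeated with zero weight, $\succeq_{K+1}$ implies $\succeq_K$.

For a bounded payoff $f$, let $V_X(f)=\sup_{a(\cdot)}\mathbb E[f(a(X),Y)]$ be the risk-neutral value. The *deficiency* of $X$ relative to $X'$ under the given prior is

$$
\delta(X,X')=\sup_u\,\{V_{X'}(u)-V_X(u)\},\tag{2}
$$

where the supremum ranges over all action sets and utilities in $[0,1]$. For finite instances, the randomization criterion [6, 7] states that (2) is the smallest total variation distance between the laws of $(\hat X,Y)$ and $(X',Y)$ over randomized functions $\hat X$ of $X$. Zero deficiency is Blackwell dominance.

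Call a payoff *$K$-graded* if

$$
f(b,y)=c(b)+s(\kappa(b,y)),\qquad \kappa(b,y)\in\{0,\ldots,K\},\tag{3}
$$

for arbitrary real functions $c$ and $s$. The Lagrangian of (1), as used in [1, 2], has this form. This yields the following test.

**Lemma 1.** *In a finite instance, if $V_X(f)\ge V_{X'}(f)$ for every $K$-graded payoff $f$, then $X\succeq_K X'$.*

## 3. Transfer of Utility Distributions

A *grid* is a set $T\subset[0,1]$ consisting of $0$ and at most $K$ other points. Let $\lfloor z\rfloor_T$ be the largest grid point not exceeding $z$. A *$K$-step rounding* of a random variable $Z\in[0,1]$ is a variable $\tilde Z=\lfloor Z\rfloor_T$, where $T$ is drawn from finitely many grids independently of $Z$. For a fixed grid, the tail of $\tilde Z$ is the lowest one that agrees with the tail of $Z$ at the grid points.

Our main result shows that $K$-level dominance guarantees these roundings and nothing better.

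**Theorem 1.** *Let $K\ge1$ and $\varepsilon>0$.*

*(a) Suppose that $X\succeq_K X'$, and let $Z=u(a'(X'),Y)$ for some utility $u$ and policy $a'$. For every $K$-step rounding $\tilde Z$ of $Z$, there is a policy $a$ such that*

$$
\Pr[u(a(X),Y)\ge v]\ \ge\ \Pr[\tilde Z\ge v]-\varepsilon\quad\text{for all }v.\tag{4}
$$

*(b) Let $Z\in[0,1]$ take finitely many values. There is a finite instance with $X\succeq_K X'$, together with a utility $u$ and a policy $a'$, having the following properties. The law of $u(a'(X'),Y)$ is within $\varepsilon$ of that of $Z$ in total variation. For all $x$ outside a set of probability at most $\varepsilon$, and for every action $a$, some $K$-step rounding $\tilde Z$ of $Z$ satisfies*

$$
\Pr[u(a,Y)\ge v\mid X=x]\ \le\ \Pr[\tilde Z\ge v]+\varepsilon\quad\text{for all }v.\tag{5}
$$

Part (b) is the difficult direction, since dominance must hold exactly and for all utilities, while (5) concerns only one.

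In our construction, the state is a long vector containing the utility of each action. The observation $X'$ recommends an action, while $X$ is essentially a short list of candidate states. The list is designed so that no action does better on it than a rounding of $Z$. However, a $K$-graded payoff separates only $K+1$ classes of states for each action. Among sufficiently many actions, the list therefore offers one that such a payoff values as highly as the recommendation.

## 4. Worst-Case Losses

Consider now an agent with $m\ge K$ levels. For weights $\mathbf w$ and certificate values $1\ge v_1\ge\cdots\ge v_m\ge0$, define

$$
B_K(\mathbf v,\mathbf w)=\max_T\ \sum_{k=1}^m w_k\lfloor v_k\rfloor_T .\tag{6}
$$

**Theorem 2.** *Suppose that $X\succeq_K X'$ and that an $m$-level problem has a feasible solution based on $X'$ with $\mathbb E[\nu_k(X')]\ge v_k$ for all $k$. Then*

$$
\mathrm{OPT}_X(\boldsymbol\alpha)\ge B_K(\mathbf v,\mathbf w).
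$$

*Conversely, for all weights, all distinct positive values $v_k$, and all $\varepsilon>0$, there is a finite instance and an $m$-level problem satisfying these hypotheses with $\mathrm{OPT}_X(\boldsymbol\alpha)\le B_K(\mathbf v,\mathbf w)+\varepsilon$.*

To obtain explicit constants, let $M(t)$ be the expected number of independent uniform variables on $[0,1]$ needed for their sum to exceed $t$, and set $\gamma_K=1/M(K)$. Then

$$
\gamma_1=\frac1e\approx0.368,\qquad \gamma_2=\frac1{e^2-e}\approx0.214,\qquad \frac1{2K+2}\le\gamma_K\le\frac1{2K},
$$

where the last bounds follow from Wald's identity.

**Corollary 1.** *If $X\succeq_K X'$, then every problem with $m\ge K$ levels satisfies*

$$
\mathrm{OPT}_X(\boldsymbol\alpha)\ge\frac Km\,\mathrm{OPT}_{X'}(\boldsymbol\alpha),\tag{7}
$$

$$
\mathrm{OPT}_X(\boldsymbol\alpha)\ge\mathrm{OPT}_{X'}(\boldsymbol\alpha)-\gamma_K,\tag{8}
$$

*and the deficiency satisfies*

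$$
\delta(X,X')\le\gamma_K.\tag{9}
$$

*All three constants are best possible over finite instances: (7) for every $K$ and $m$, (8) among bounds independent of $m$, and (9) for every $K$.*

Taking $m=K+1$ shows that each additional level gives a strictly stronger order. In particular, an observation that is at least as good in every single-level problem can lose arbitrarily close to half of the value in a two-level problem. By (9), dominance for all $K$ coincides with Blackwell dominance on finite instances.

The number $\gamma_K$ is the value of a scalar rounding game, which for $K=1$ is the minimax-regret pricing problem of Bergemann and Schlag [11]. We use this game only as a tool. The content of the corollary is that pairs of observations can realize its worst case.

There are also situations in which one level settles the comparison.

**Proposition 1.** *Suppose that $X\succeq_1X'$.*

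*(a) If $Y$ is finite and also $X'\succeq_1X$, then the posteriors of $Y$ given $X$ and given $X'$ have the same law.*

*(b) If the prior is non-atomic and almost every posterior given $X$ has a density with respect to it, then $\delta(X,X')=0$.*

By (a), the single-level values determine an observation of a finite state up to Blackwell equivalence, and hence determine all its multi-level values. By Corollary 1, this dependence is not monotone.

## 5. Numerical Example

A ranking can be reversed even with three states. A wireless link is clear, faded, or blocked, with probabilities $(3,2,1)/6$. Two one-bit feedback reports have the following joint probabilities with the state.

| | clear | faded | blocked |
|---|---|---|---|
| $X=0$ | 3/6 | 0 | 0 |
| $X=1$ | 0 | 2/6 | 1/6 |
| $X'=0$ | 2/6 | 1/6 | 0 |
| $X'=1$ | 1/6 | 1/6 | 1/6 |

We first verify that $X\succeq_1X'$. Given a $1$-graded payoff, restrict attention to the two actions used by an optimal policy for $X'$. Their payoffs differ by $c+\beta d(Y)$, with $d\in\{-1,0,1\}^3$. Up to a common constant, the two values are the expectations of the convex function $t\mapsto(c+\beta t)_+$ at $\mathbb E[d(Y)\mid X]$ and at $\mathbb E[d(Y)\mid X']$.

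These two variables have the same mean, and each takes two equiprobable values. Their spreads are, respectively,

$$
\tfrac13\,|(d_1-d_3)+2(d_1-d_2)|\qquad\text{and}\qquad\tfrac13\,|d_1-d_3|.
$$

If $|d_1-d_3|=1$, the integer in the first expression is odd. If $|d_1-d_3|=2$, its two terms cannot have opposite signs. The first spread is therefore never smaller, and Lemma 1 applies.

Now take two transmission modes, with rates $u(\mathrm A,\cdot)=(2,2,0)$ and $u(\mathrm B,\cdot)=(2,1,1)$ bit/s/Hz, so that $u_{\max}=2$ in these units. Let $\boldsymbol\alpha=(1/3,\,0.01)$, with equal weights.

With $X'$, use mode A and certificates $(2,2)$ when $X'=0$, and mode B and certificates $(2,1)$ when $X'=1$. The outage probabilities are $1/3$ and $0$, and the value is $1.75$.

With $X$, let $o_k$ denote the conditional outage probabilities. For either mode and any certificates, $\nu_1+\nu_2-o_1-5o_2$ is at most $4$ when $X=0$ and at most $2$ when $X=1$. Hence

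$$
\mathrm{OPT}_X(\boldsymbol\alpha)\le\tfrac12(3+\alpha_1+5\alpha_2)<1.70<1.75\le\mathrm{OPT}_{X'}(\boldsymbol\alpha).
$$

## 6. Conclusion

We have characterized what it means for one observation to be at least as good as another for all risk-averse agents with $K$ reliability levels. Such dominance transfers the $K$-step roundings of a utility distribution and, in general, nothing more. This gives exact worst-case losses for agents with more levels and for risk-neutral agents. The extremal instances use large state spaces, and those of Theorem 2 also use widely separated outage levels. The corresponding losses for a fixed number of states, or for prescribed outage levels, remain open.

## Appendix A. Proof of Lemma 1

Round each certificate up to the next element of the finite set consisting of $1$ and the values of $u$. This preserves the ordering and the outage events. Problem (1) thus becomes a feasible linear program over randomized choices of $b=(a,\nu_1,\ldots,\nu_K)$. By linear programming duality,

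$$
\mathrm{OPT}_X(\boldsymbol\alpha)=\min_{\boldsymbol\beta\ge0}\Big\{V_X(f_{\boldsymbol\beta})+\sum_k\beta_k\alpha_k\Big\},
\qquad
f_{\boldsymbol\beta}(b,y)=\sum_kw_k\nu_k-\sum_k\beta_k\mathbf 1\{u(a,y)<\nu_k\}.
$$

Because the certificates are ordered, the violated levels form an initial segment $\{1,\ldots,\kappa\}$. Thus $f_{\boldsymbol\beta}$ is $K$-graded. Comparing with the same formula for $X'$ proves the claim. ∎

## Appendix B. Proof of Theorem 1(a)

By time sharing, we may assume that the grid is fixed, with positive points $t_1>t_2>\cdots$. Put $p_k=\Pr[Z<t_k]$. It suffices to find a policy with $\Pr[u(a(X),Y)<t_k]\le p_k+\varepsilon$ for each $k$. Points with $p_k\ge1-\varepsilon$ impose no condition, so we discard them and renumber. If none remains, any policy works.

Let $\kappa(a,y)$ be the number of indices $k$ with $u(a,y)<t_k$. For $\Lambda>1$, consider (1) with

$$
\tilde u=1-\Lambda^{\kappa-K},\qquad \alpha_k=p_k+\varepsilon/2,\qquad w_k\propto\Lambda^{K-k}.
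$$

The policy $a'$ with the constant certificates $\nu_k'=1-\Lambda^{k-1-K}$ is feasible, and $\sum_k\Lambda^{K-k}(1-\nu_k')\le K/\Lambda$. By dominance, some feasible solution based on $X$ satisfies

$$
\sum_k\Lambda^{K-k}\,\mathbb E[1-\nu_k(X)]\le(K+1)/\Lambda .
$$

If $u(a(X),Y)<t_k$, then $\tilde u\le1-\Lambda^{k-K}$. In that case, either level $k$ is in outage or $1-\nu_k(X)\ge\Lambda^{k-K}$. By Markov's inequality, the total probability is at most $\alpha_k+(K+1)/\Lambda$. Taking $\Lambda$ large completes the proof. ∎

## Appendix C. Proof of Theorem 1(b)

We take $\varepsilon<1/5$ and prove the statement with $5\varepsilon$ in place of $\varepsilon$. Replacing $Z$ by $0$ with probability $\varepsilon$ changes its law by at most $\varepsilon$ and only lowers its roundings. After this replacement, the law $q$ of $Z$ has a finite support $\mathcal Z$ containing $0$. We write $\mathbb E[\,\cdot\,;A]$ for an expectation restricted to an event $A$.

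### C.1 Construction

Let $N=\lceil|\mathcal Z|/\varepsilon^3\rceil$. Let $\Omega$ consist of the vectors $\mathbf z\in\mathcal Z^N$ for which some $K$-step rounding $\tilde Z$ satisfies

$$
\frac1N\,\#\{i:z_i\ge v\}\le\Pr[\tilde Z\ge v]+\varepsilon\quad\text{for all }v.\tag{10}
$$

It is enough to check (10) for $v\in\mathcal Z$. The set $\Omega$ is invariant under permutations and contains every vector with at most two nonzero entries. Let $\mu$ be the uniform law on $\Omega$, and let $\pi$ be its one-dimensional marginal. Both $\pi$ and the two-dimensional marginals of $\mu$ have full support.

For an integer $J$ to be chosen, let $\mathbf W$ be an $N\times J$ matrix with independent columns of law $\mu$. Denote its rows by $W_1,\ldots,W_N$.

- The state $Y$ is a uniformly chosen row of $\mathbf W$, so that $Y\sim\pi^J$.
- The observation $X$ reveals $Y$ with probability $5\varepsilon$, independently of everything else. Otherwise it reveals $\mathbf W$.
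- The observation $X'\in\{1,\ldots,J\}$ has $\Pr[X'=j\mid Y=y]=h(y_j)/\sum_lh(y_l)$, where $h=q/\pi$.
- The actions are the indices $j$, the utility is $u(j,y)=y_j$, and $a'(X')=X'$.

Property (5) holds by (10) whenever $X$ reveals $\mathbf W$.

Put $C=\max h/\min h$ and $\bar h(y)=J^{-1}\sum_lh(y_l)$. Since $h$ has mean one under $\pi$, we have $h\le C$ and

$$
\frac1{CJ}\le\Pr[X'=j\mid Y=y]\le\frac CJ,\qquad \mathbb E|\bar h(Y)-1|\le\frac C{\sqrt J}.\tag{11}
$$

For $A\subseteq\mathcal Z$, we have $q(A)=\mathbb E[\bar h(Y);Y_{X'}\in A]$. The law of $u(X',Y)$ is therefore within $\varepsilon$ of $q$ for large $J$.

It remains to prove that $X\succeq_KX'$ for large $J$.

### C.2 Two properties of the list

The first property limits the dependence between rows. There is $p\in(1,2)$, independent of $J$, such that all nonnegative functions $\varphi,\psi$ satisfy

$$
\mathbb E[\varphi(W_1)\psi(W_2)]\le\|\varphi\|_p\|\psi\|_2,\tag{12}
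$$

with norms taken under $\pi^J$.

To see this, let $\Gamma_\rho$ be the Markov operator that independently keeps each coordinate with probability $\rho$ and otherwise resamples it from $\pi$. By the general hypercontractivity theorem [12, Ch. 10], for every $\rho<1$ there is $p\in(1,2)$, depending only on $\rho$ and $\pi$, with $\|\Gamma_\rho\varphi\|_2\le\|\varphi\|_p$. By full support, the kernel from one entry of a column to another can be written as $\rho P+(1-\rho)\pi$, where $\rho<1$ and the kernel $P$ preserves $\pi$. The kernel between rows is then $P^{\otimes J}\Gamma_\rho$. Since $P^{\otimes J}$ is an $L^2$ contraction, Cauchy–Schwarz gives (12).

The second property says that a typical column can be changed at will while preserving any given coarse description of the rows.

**Lemma 2.** *Let $\theta$ be a function on $\mathcal Z^J$ with at most $Q$ values. For each $j$, there are jointly distributed rows $W_{i,z}$, indexed by $i\le N$ and $z\in\mathcal Z$, with the following properties.*

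*(i) For each $\mathbf z\in\mathcal Z^N$, the matrix $\mathbf W[\mathbf z]$ with rows $W_{i,z_i}$ has $j$th column $\mathbf z$, and its other columns are independent with law $\mu$.*

*(ii) Let $\xi_j$ be the probability that $\theta(W_{i,z})\ne\theta(W_{i,0})$ for some $i,z$. Then $J^{-1}\sum_j\xi_j\le c_0Q/\sqrt J$, where $c_0$ depends only on $\mu$.*

*Proof.* Let $\sigma_i$ be the law of a column whose $i$th entry has law $\pi$ and whose other entries vanish. With $\eta=1/(2N|\Omega|)$, we can write

$$
\mu=\eta\sum_{i=1}^N\sigma_i+(1-N\eta)\sigma_0
$$

for a probability law $\sigma_0$. Generate each column $l\ne j$ from this mixture. If component $i\ge1$ is selected, call entry $(i,l)$ *hidden*. Let $\mathcal B$ record the selected components and all entries that are not hidden. Given $\mathcal B$, the hidden entries are independent with law $\pi$, so the rows are independent.

Let $P_{i,z}$ be the conditional law of row $i$ given $\mathcal B$, with its $j$th entry set to $z$. Independently for each $i$, proceed as follows. Draw $W_{i,0}$ from $P_{i,0}$. For each $z\ne0$, draw $\theta(W_{i,z})$ through a maximal coupling with $\theta(W_{i,0})$, and then draw $W_{i,z}$ from $P_{i,z}$ conditioned on that value. Property (i) follows, and

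$$
\xi_j\le\sum_{i,z,\vartheta}\mathbb E\,\big|P_{i,z}(\theta=\vartheta)-P_{i,0}(\theta=\vartheta)\big|.\tag{13}
$$

Fix $i$ and $\vartheta$. The set $S$ of hidden positions in row $i$ contains each $l\ne j$ independently with probability $\eta$. It is independent of the row, because an entry has law $\pi$ both unconditionally and given that it is hidden.

Let $\mathbf 1\{\theta=\vartheta\}=\sum_{U\subseteq\{1,\ldots,J\}}\varphi_U$ be the orthogonal (Efron–Stein) decomposition under $\pi^J$ [12, Ch. 8]. Averaging over the coordinates in $S$ deletes exactly the terms with $U\cap S\ne\emptyset$. Therefore

$$
\iota_j:=\mathbb E\,\mathrm{Var}_{z\sim\pi}\,P_{i,z}(\theta=\vartheta)=\sum_{U\ni j}(1-\eta)^{|U|-1}\|\varphi_U\|_2^2 .
$$

Since $d(1-\eta)^{d-1}\le1/\eta$ for every integer $d\ge1$, we obtain $\sum_j\iota_j\le1/\eta$. The corresponding terms of (13) are each at most $2\sqrt{\iota_j/\min\pi}$. Averaging over $j$ proves (ii), with $c_0=2N|\mathcal Z|/\sqrt{\eta\min\pi}$. ∎

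### C.3 Reduction to regrets

Fix a $K$-graded payoff $f$. For any observation $O$, let $R_O=\mathbb E[\max_bf(b,Y)]-V_O(f)$ be its regret. We shall prove that

$$
(1-\varepsilon)R_{\mathbf W}\le(1+4\varepsilon)R_{X'}\tag{14}
$$

for all $J$ above a threshold that does not depend on $f$. Since $(1-5\varepsilon)(1+4\varepsilon)\le1-\varepsilon$, this gives $R_X=(1-5\varepsilon)R_{\mathbf W}\le R_{X'}$. Lemma 1 then finishes the proof.

Let $b_j$ be an optimal action when $X'=j$, and define

$$
\kappa_j(y)=\kappa(b_j,y),\qquad r_j(y)=\max_bf(b,y)-f(b_j,y),
$$

$$
\bar r(y)=\frac1J\sum_jr_j(y),\qquad r'(y)=\sum_j\Pr[X'=j\mid Y=y]\,r_j(y).
$$

Then $R_{X'}=\mathbb E[r'(Y)]$, and (11) gives $\bar r/C\le r'\le C\bar r$. For a matrix $\mathbf W$, let $r_j(\mathbf W)$ denote the average of $r_j$ over its rows, so that

$$
R_{\mathbf W}\le\mathbb E[\min_jr_j(\mathbf W)]\le\mathbb E[\bar r(Y)].
$$

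If the last expectation is zero, (14) is immediate. Otherwise, rescale $f$ so that $\mathbb E[\bar r(Y)]=1$. Then $R_{X'}\ge1/C$.

Choose $L$ so large that

$$
(2CN/\varepsilon)\,L^{1/2-1/p}\le\varepsilon/C.
$$

Call a row $y$ *heavy* if $\bar r(y)>L$, and call a matrix heavy if it has a heavy row. Other rows and matrices are *light*.

### C.4 Heavy matrices

In a heavy matrix, let $y=W_{i^*}$ be a row maximizing $\bar r$, and let

$$
A=\{j:r_j(y)\le(1+\varepsilon)r'(y)\}.
$$

Markov's inequality gives $\Pr[X'\in A\mid Y=y]\ge\varepsilon/2$, so $|A|\ge\varepsilon J/(2C)$ by (11). Averaging over $j\in A$ yields

$$
\min_jr_j(\mathbf W)\le\frac{1+\varepsilon}N\,r'(W_{i^*})+\frac{2C}{\varepsilon N}\sum_{i\ne i^*}\bar r(W_i).
$$

Here $\bar r(W_i)\le\sqrt{\bar r(W_{i^*})\bar r(W_i)}$. Moreover, (12) and $\mathbb E[\bar r(Y)]=1$ give

$$
\mathbb E\Big[\sqrt{\bar r(W_1)\bar r(W_2)};\,W_1\text{ heavy}\Big]\le\big(\mathbb E[\bar r(Y)^{p/2};\,\bar r(Y)>L]\big)^{1/p}\le L^{1/2-1/p}.
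$$

Summing over the possible indices $i^*$ and $i$, and using the choice of $L$, we obtain

$$
\mathbb E[\min_jr_j(\mathbf W);\,\mathbf W\text{ heavy}]\le(1+\varepsilon)\,\mathbb E[r'(Y);\,Y\text{ heavy}]+\varepsilon/C.\tag{15}
$$

### C.5 Light matrices

**A coarse description.** Choose $n$ with $L|\Omega|/(n+1)\le\varepsilon/(2C)$, and let $D$ be a sample of $n$ independent uniform indices in $\{1,\ldots,J\}$. Let $\hat r_l(y)$ be $\min\{r_l(y),NL\}$ rounded down to a multiple of $\varepsilon/C$, and extend it to matrices by averaging over rows.

Let $\theta(y)$ record whether $y$ is light, together with $\kappa_l(y)$ and $\hat r_l(y)$ for $l\in D$. It takes at most

$$
Q=2\big[(K+1)(NLC/\varepsilon+1)\big]^n
$$

values, a bound independent of $f$ and $J$. We require $J$ to be so large that

$$
Lc_0Q/\sqrt J\le\varepsilon/(2C),\qquad C^2L/\sqrt J\le\varepsilon/C.\tag{16}
$$

Define $\Psi(\mathbf W)=\min\{L,\min_{l\in D}\hat r_l(\mathbf W)\}$ for light matrices, and $\Psi=0$ for heavy ones. This function depends only on the values of $\theta$ on the rows. For every light matrix,

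$$
\min_jr_j(\mathbf W)-\varepsilon/C\ \le\ \Psi(\mathbf W)\ \le\ \min_{l\in D}r_l(\mathbf W).\tag{17}
$$

For the first inequality, note that $\min_jr_j(\mathbf W)\le L$, while any average affected by the truncation at $NL$ is at least $L$ before rounding.

**A good event.** Draw a further independent uniform index $j$, and then draw the rows $W_{i,z}$ of Lemma 2. Let $G$ be the event that both of the following hold:

1. $\theta(W_{i,z})=\theta(W_{i,0})$ for all $i$ and $z$.
2. $r_j(\mathbf W[\mathbf z])\ge\min_{l\in D}r_l(\mathbf W[\mathbf z])$ for all $\mathbf z\in\Omega$.

If $\mathbf z$ is drawn independently from $\mu$, then $\mathbf W[\mathbf z]$ has the law of $\mathbf W$ and is independent of $(j,D)$. By exchangeability of the $n+1$ indices, the inequality in condition 2 fails at this random $\mathbf z$ with probability at most $1/(n+1)$. A union bound over $\Omega$, Lemma 2(ii), and (16) therefore give

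$$
L\Pr[G^c]\le\varepsilon/C.\tag{18}
$$

**Rounding the recommendation.** Draw $\mathbf Z=(Z_1,\ldots,Z_N)$ from $q^N$, independently of everything else. Let $Z_i^*$ be the smallest $z\in\mathcal Z$ with $\kappa_j(W_{i,z})=\kappa_j(W_{i,Z_i})$.

Condition on $j$, $D$, and all the rows $W_{i,z}$, which together determine $G$. Since $\kappa_j$ has at most $K+1$ values, the possible values of $Z_i^*$ form a grid $T_i$, and $Z_i^*\le\lfloor Z_i\rfloor_{T_i}$. Let $\tilde Z$ be the rounding of $Z$ by a uniformly chosen $T_i$. For each $v$, the fraction of indices with $Z_i^*\ge v$ has mean at most $\Pr[\tilde Z\ge v]$ and variance at most $1/(4N)$. By Chebyshev's inequality,

$$
\Pr\big[\mathbf Z^*\notin\Omega\ \big|\ j,D,(W_{i,z})\big]\le\frac{|\mathcal Z|}{4N\varepsilon^2}\le\varepsilon.\tag{19}
$$

Suppose that $G$ holds and $\mathbf Z^*\in\Omega$. Corresponding rows of $\mathbf W[\mathbf Z]$ and $\mathbf W[\mathbf Z^*]$ then have the same grades $\kappa_l$ for all $l\in D\cup\{j\}$. By (3), the differences $r_j-r_l$ depend on a row only through these grades. The inequality in condition 2 thus passes from $\mathbf Z^*$ to $\mathbf Z$. With (17), it gives

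$$
\frac1N\sum_ir_j(W_{i,Z_i})\,\mathbf 1\{W_{i,Z_i}\text{ light}\}\ \ge\ \Psi(\mathbf W[\mathbf Z]).\tag{20}
$$

If $\mathbf W[\mathbf Z]$ is heavy, this holds because the right side is zero.

**Taking expectations.** The left side of (20) is always nonnegative. On $G$, the value $\Psi(\mathbf W[\mathbf z])$ is the same for all $\mathbf z\in\mathcal Z^N$. By (17)–(19) and $\Psi\le L$, the expectation of the left side is therefore at least

$$
(1-\varepsilon)\big(\mathbb E[\Psi(\mathbf W)]-\varepsilon/C\big)\ \ge\ (1-\varepsilon)\,\mathbb E[\min_lr_l(\mathbf W);\,\mathbf W\text{ light}]-2\varepsilon/C.
$$

On the other hand, given $j$, each row $W_{i,Z_i}$ has density $h(y_j)$ with respect to $\pi^J$. The same expectation hence equals $\mathbb E[\bar h(Y)r'(Y);\,Y\text{ light}]$. Since $r'\le CL$ on light rows, (11) and (16) allow us to replace $\bar h$ by one at a cost of $\varepsilon/C$. We conclude that

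$$
(1-\varepsilon)\,\mathbb E[\min_lr_l(\mathbf W);\,\mathbf W\text{ light}]\le\mathbb E[r'(Y);\,Y\text{ light}]+3\varepsilon/C.\tag{21}
$$

Adding $(1-\varepsilon)$ times (15) to (21) gives $(1-\varepsilon)R_{\mathbf W}\le R_{X'}+4\varepsilon/C$. Since $R_{X'}\ge1/C$, this proves (14). ∎

## Appendix D. Proof of Theorem 2

Fix a grid $T$, and group the levels according to $\lfloor v_k\rfloor_T$. The groups are intervals of indices, and at most $K$ of them have a positive value. Represent each such group by its strictest level, carrying the total weight of the group.

Before normalization of the weights, this smaller problem has value at least $\sum_kw_k\lfloor v_k\rfloor_T$ under $X'$, and hence also under $X$. Any solution extends to all $m$ levels by reusing each certificate throughout its group and giving the remaining levels certificate zero. This proves the lower bound.

For the converse, take $\lambda\in(0,1/2)$ and $\alpha_k=\lambda^k$. Let $Z\in\{v_1,\ldots,v_m,0\}$ satisfy $\Pr[Z<v_k]=\lambda^k/2$, so that $\Pr[Z=v_k]\ge\lambda^{k-1}/4$. Apply Theorem 1(b) with accuracy $\lambda^m/2$. The constant certificates $v_k$ are then feasible for $X'$.

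Consider any feasible solution for $X$, and condition on $X$ and its seed. By Markov's inequality, outside an event of probability $(m+1)\sqrt\lambda$, property (5) holds and the conditional outage probability at each level $k$ is at most $\lambda^{k-1/2}$. Let $T$ be the random grid supplied by (5) for the chosen action. Then

$$
\Pr[Z=v_k]\,\Pr\big[\lfloor v_k\rfloor_T<\nu_k\big]\le\Pr\big[\lfloor Z\rfloor_T<\nu_k\big]\le2\lambda^{k-1/2}.
$$

It follows that $\nu_k\le\mathbb E\lfloor v_k\rfloor_T+8\sqrt\lambda$. The same random grid serves every level, because the levels share one action. Taking the weighted sum and averaging gives

$$
\mathrm{OPT}_X(\boldsymbol\alpha)\le B_K(\mathbf v,\mathbf w)+(m+9)\sqrt\lambda .
$$

Choosing $\lambda$ small completes the proof. ∎

## Appendix E. Proof of Corollary 1

For (7), put into the grid the values $v_k$ of the $K$ largest terms $w_kv_k$, and apply Theorem 2.

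For its sharpness, take $v_k=\zeta^k$ and $w_k\propto\zeta^{-k}$ with $\zeta$ small. A grid meets at most $K$ of the intervals $(\zeta v_k,v_k]$. Hence $B_K\le(K/m+\zeta)\sum_kw_kv_k$, and the converse in Theorem 2 applies.

The other claims use the following scalar fact.

**Lemma 3.** *Every random variable $Z\in[0,1]$ satisfies $\sup_T\mathbb E\lfloor Z\rfloor_T\ge\mathbb E[Z]-\gamma_K$. Equality holds for some $Z^\circ\in[\gamma_K,1]$.*

*Proof.* Write $\gamma=\gamma_K$, and set $M(t)=0$ for $t<0$. On $[0,\infty)$, the function $M$ is continuous and strictly increasing. Conditioning on the first uniform variable gives

$$
M(t)=1+\int_{t-1}^tM(s)\,ds,\qquad M'(t)=M(t)-M(t-1),\tag{22}
$$

where the second identity holds for $t>0$, $t\ne1$.

For $s\in[0,1]$, let $T_s$ have positive points $\gamma M(s),\ldots,\gamma M(s+K-1)$. Take $s$ uniform and $z=\gamma M(t)$ with $t\in[0,K]$. The largest point of $s+\mathbb Z$ not exceeding $t$ is uniform on $(t-1,t]$. Hence (22) gives

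$$
\mathbb E\lfloor z\rfloor_{T_s}=z-\gamma\qquad\text{for }z\in[\gamma,1].\tag{23}
$$

For $z<\gamma$, the rounding loss is less than $\gamma$. This proves the inequality.

Define $Z^\circ\in[\gamma,1]$ by $\Pr[Z^\circ\ge\gamma M(t)]=\gamma M(K-t)$ for $t\in[0,K]$. By (23), it suffices to show that every $T_s$ is optimal for $Z^\circ$.

Positive grid points below $\gamma$ can be raised to $\gamma$ without loss. We may thus take the points to be $\gamma M(s_i)$, with $0\le s_1\le\cdots\le s_K\le K$. Then $\mathbb E\lfloor Z^\circ\rfloor_T=\gamma^2F(\mathbf s)$, where

$$
F(\mathbf s)=\sum_{i=1}^K\big(M(s_i)-M(s_{i-1})\big)M(K-s_i)
$$

and we use the conventions $M(s_0)=M(K-s_{K+1})=0$. The function $F$ is continuous and piecewise smooth. By (22),

$$
\partial_iF=M'(s_i)\big[M(K-s_i-1)-M(K-s_{i+1})\big]+M'(K-s_i)\big[M(s_{i-1})-M(s_i-1)\big].
$$

First replace each $s_i$ by $\min\{s_i,\tau+i-1\}$, and decrease $\tau$ from $K$ to $0$. For every moving coordinate, both brackets are nonpositive, so $F$ does not decrease. Next replace each resulting $s_i$ by $\max\{s_i,\tau+i-1\}$, and increase $\tau$ from $-K$ to $0$. For every moving coordinate, both brackets are now nonnegative, so again $F$ does not decrease.

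The path ends at $(0,1,\ldots,K-1)$, which shows that $T_0$ is optimal. Finally, both brackets vanish along $(s,s+1,\ldots,s+K-1)$ for $0<s<1$. All the grids $T_s$ therefore have the same value. ∎

For (8), apply Lemma 3 to the variable that takes value $v_k$ with probability $w_k$, and use Theorem 2. For (9), integrate (4) over $v\in[0,1]$ and apply Lemma 3.

For sharpness, round $Z^\circ$ down to a variable $Z$ with finitely many positive values and $Z^\circ-Z\le\varepsilon$. Every $K$-step rounding of $Z$ then has mean at most $\mathbb E[Z]-\gamma_K+\varepsilon$. Using the values and probabilities of $Z$ as $\mathbf v$ and $\mathbf w$ in Theorem 2 shows that (8) is sharp. The instance of Theorem 1(b) for $Z$ has

$$
V_{X'}(u)\ge\mathbb E[Z]-\varepsilon,\qquad V_X(u)\le\mathbb E[Z]-\gamma_K+3\varepsilon,
$$

so (9) is sharp as well. ∎

## Appendix F. Proof of Proposition 1

(a) Let $p_y(X)=\Pr[Y=y\mid X]$. Take the states as actions, with $u(a,y)=(1-d_a)\mathbf 1\{a=y\}$ and $d_a\in[0,1]$. Maximizing the certificate minus the conditional outage probability separately at each input gives

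$$
\sup_{0<\alpha<1}\{\mathrm{OPT}_X(\alpha)-\alpha\}=\mathbb E\Big[\max_y\,(p_y(X)-d_y)_+\Big].
$$

The right side is therefore the same for $X$ and $X'$. This extends to all $\mathbf d\ge0$, since values $d_y>1$ act like $d_y=1$. The right derivative in the direction $(1,\ldots,1)$ is

$$
\Pr[p_y(X)\le d_y\text{ for all }y]-1.
$$

The two posteriors thus have the same distribution function.

(b) A non-atomic standard probability space is isomorphic to the unit interval, so we may take $Y$ uniform on $[0,1]$. Given $u$, let $u_n(a,y)$ be the indicator that the fractional part of $ny$ is less than $u(a,y)$. For every integrable $g$,

$$
\int u_n(a,y)g(y)\,dy\to\int u(a,y)g(y)\,dy.
$$

For simple $u$, this follows by averaging rapidly oscillating periodic functions. The general case follows by approximating $u$ uniformly from above and below.

Taking $g$ to be the posterior density, and using dominated convergence and the finiteness of the action set, gives $V_X(u_n)\to V_X(u)$. Taking $g(y)=\Pr[a'(X')=a\mid Y=y]$ gives $\mathbb E[u_n(a'(X'),Y)]\to\mathbb E[u(a'(X'),Y)]$ for every policy $a'$.

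Theorem 1(a), with $T=\{0,1\}$, shows that $V_X(u_n)\ge\mathbb E[u_n(a'(X'),Y)]$. Passing to the limit yields $V_X(u)\ge V_{X'}(u)$. ∎
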